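# Zeroth-Order Spectral Hybrid Gradient Descent: The Optimal Variance–Query Tradeoff for Matrix Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the gradient of a black-box function of an $m\times n$ matrix can be estimated, without bias, from at most $q$ directional derivatives. Random and coordinate-wise estimators have variance of order $d/q$, where $d=mn$, even for gradients of rank one. We determine the optimal variance for every singular value profile, up to polylogarithmic factors in the budget and the variance. One estimator attains it with no prior knowledge of the gradient. For square gradients of unit nuclear norm, the optimum is $d/q$ for linear estimators, $d/q^{3/2}$ for non-adaptive estimators, and $d/q^2+\sqrt d/q$ for adaptive estimators. Constant variance therefore takes $d$, $d^{2/3}$ and $d^{1/2}$ queries, respectively. Our main tool is a two-point iteration that solves indefinite linear systems at a query cost governed by the nuclear norm. For gradients of bounded nuclear norm, the factor $1+d/q$ in the usual nonconvex, convex and strongly convex rates becomes $(1+m/q)(1+n/q)$, up to logarithms. In the convex case this rate is asymptotically optimal.

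## I. Introduction

Zeroth-order (ZO) optimization minimizes a function through its values alone, usually by passing finite-difference gradient estimates to a first-order method. It is used when gradients are hidden, as in black-box attacks on neural networks [1]. It is also used when backpropagation needs too much memory, as in the fine-tuning of language models [2].

The main obstacle is variance. With $q$ queries in dimension $d$, the random gradient estimator (RGE) [3] and the coordinate-wise gradient estimator (CGE) [4] inflate the second moment by a factor of order $1+d/q$. This factor cannot be avoided if only the Euclidean norm of the gradient is bounded [5]. Sharma et al. [1] proposed a hybrid estimator in which a random probe sets the coordinate sampling probabilities, following the sparsification rule of [6]. Their convergence bounds, however, are smallest for uniform probabilities. This leaves open how much a probe can gain.

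For approximately sparse vectors, the dependence on dimension can be reduced to $\log d$ without adaptivity [7], and to $\log\log d$ with it [8], [9]. In neural networks the variables are matrices, and gradients are typically dense with decaying singular values [10]. This has motivated random low-rank perturbations [11], optimized random projections [12], and methods that draw on low-rank matrix recovery [13].

The matrix form of the rule in [6] is spectral importance sampling [14], which requires the singular value decomposition (SVD) of the gradient. Low-rank approximation needs only queries, but it is biased. Randomized telescoping [15] can remove the bias, at the price of occasionally reading the whole matrix. Existing lower bounds for matrix queries concern norm estimation and recovery [16], [17]. To our knowledge, the optimal variance under a fixed budget was not known.

### A. Our Contributions

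- We construct a spectral hybrid gradient estimator (SHGE). It is exactly unbiased for every matrix and never exceeds its budget. Its variance is optimal for every singular value profile, up to polylogarithmic factors in the budget and the variance.
- We determine the optimal variance of linear, non-adaptive and adaptive estimators under a nuclear norm bound. The three exponents differ, so for matrices a probe gives a polynomial gain.
- We derive convergence rates for the resulting descent method and prove a matching lower bound in the convex case.

Section II states the problem, Section III constructs SHGE, and Section IV proves its optimality. Section V treats optimization, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

Throughout, $1\le m\le n$, $n\ge2$ and $d=mn$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_1\ge\dots\ge\sigma_m$ for singular values, and $\|G\|_*=\sum_i\sigma_i(G)$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log d$.

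We consider the problem
$$\min_{X\in\mathcal X}\ f(X)=\mathbb E_\xi F(X;\xi),\tag{1}$$
where $\mathcal X\subseteq\mathbb R^{m\times n}$ is closed and convex and $\nabla f=\mathbb E\nabla F$. The next two assumptions are needed only in Section V.

**Assumption 1.** Each $F(\cdot;\xi)$ has an $L$-Lipschitz gradient on $\mathbb R^{m\times n}$.

**Assumption 2.** $\mathbb E\|\nabla F(X;\xi)\|_*^2\le\Gamma^2$ for all $X\in\mathcal X$.

**Queries.** A query to a gradient $G$ returns the directional derivative $\langle A,G\rangle$ along a chosen matrix $A$. Section V replaces these queries by finite differences. An *estimator with budget $q$* is a measurable randomized procedure that makes at most $q$ queries in every run and returns a matrix $\hat G$. It is unbiased if $\mathbb E\hat G=G$, and its variance is $\mathbb E\|\hat G-G\|^2$. It is *non-adaptive* if the directions do not depend on the answers. It is *linear* if, in addition, the output is linear in the answers.

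**RGE and CGE.** RGE averages $\langle A,G\rangle A$ over $q$ standard Gaussian matrices $A$. CGE reads $q$ distinct random entries and multiplies them by $d/q$. Both are linear. Importance sampling of entries does not help on a rank-one sign matrix, since all its entries have the same magnitude.

**Spectral importance sampling.** An oracle that knows the SVD can output each term $\sigma_iu_iv_i^\top/p_i$ with probability $p_i$, where $\sum_ip_i\le r$ [14]. At most $2r$ of the $p_i$ exceed $1/2$. By the Cauchy–Schwarz inequality, its variance satisfies
$$\sum_i\sigma_i^2\Big(\frac1{p_i}-1\Big)\ \ge\ \frac1{2r}\Big(\sum_{i>2r}\sigma_i\Big)^2.\tag{2}$$
Its output consists of about $r(m+n)$ numbers. This suggests the following question.

*Can a comparable number of queries match this oracle, and what is the best variance when the budget is too small to read even one singular pair?*

## III. Spectral Hybrid Gradient Estimator

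We first build a core estimator with budget $\tilde O(m+n)$, and then extend it to all budgets.

**Proposed estimator.** Put $N=m+n$ and
$$J=\begin{pmatrix}0&G\\-G^\top&0\end{pmatrix}.$$
A scalar $u^\top Jz$ costs one query, so a vector $Jz$ costs $N$. For a standard Gaussian vector $\omega$, the matrix $J\omega\omega^\top$ is unbiased for $J$, but its variance is of order $N\|J\|^2$. We add control variates to it.

Take thresholds $\lambda_j=2^j\lambda_0$ for $0\le j\le M$. The filter $P_j=J(\lambda_jI+J)^{-1}$ acts as a soft projection onto the singular values above $\lambda_j$. Given approximations $\tilde P_j$ of these filters, define
$$H_i(\omega)=J\omega\omega^\top+\sum_{j=i}^{M-1}\lambda_j\tilde P_j\big(\omega\omega^\top\tilde P_{j+1}-\tilde P_{j+1}\omega\omega^\top\big),\qquad 0\le i\le M.\tag{3}$$
Since $\mathbb E\omega\omega^\top=I$, each $H_i$ has mean $J$, however poor the approximations are. When they are accurate, the control variates replace the noisy first term by one rank-one sample from each band of singular values.

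**Design of the filters.** The difficulty is to apply $P_j$ for $\lambda_j$ as small as $\|J\|_*/N$. The associated linear system can have condition number of order $N$, yet we can afford only polylogarithmically many products $Jz$. We therefore solve it using scalar queries.

Given $\kappa\ge2$, let $K$ be the least positive integer with $2^K\ge2^{13}K\kappa$. Put $\eta=2^{-11}/(K\kappa)$ and $\beta_l=2^{-l-1}$ for $1\le l\le K$. Then $K=O(\log\kappa)$ and $\eta/16\le\beta_K\le\eta/8$.

**Algorithm 1** (anchored two-point iteration for $Az=b$).

1. Set $z_0=y_{1,0}=\dots=y_{K,0}=0$. Draw independent standard Gaussian directions $u_0,\dots,u_{T-1}$.
2. For $t=0,\dots,T-1$, update
$$z_{t+1}=z_t-\eta\,u_tu_t^\top(Az_t-b)-\frac1K\sum_{l=1}^K\beta_l(z_t-y_{l,t}),\qquad y_{l,t+1}=y_{l,t}+\beta_l(z_t-y_{l,t}).$$
3. Return $\frac12\big(z_T+\frac1K\sum_ly_{l,T}\big)$.

Each step accesses $A$ through the single scalar $u_t^\top Az_t$.

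**Proposition III.1.** *Let $0<\delta<1$. There is $T=O(\kappa\log^2\kappa\,\log(\kappa/\delta))$ for which the following hold.*

*(a) For every real $A$ and fixed directions, the output is $Sb$ for a matrix $S$ that does not depend on $b$. Running the algorithm on $A^\top$ with the directions in reverse order returns $S^\top b$.*

*(b) Suppose $A$ is normal and its eigenvalues satisfy $\operatorname{Re}a_i\ge0$, $|a_i|\ge1$ and $\sum_i|a_i|\le\kappa$. Then $\mathbb E\|Sb-A^{-1}b\|^2\le\delta^2\|b\|^2$.*

*Proof.* See Appendix B-A.

The idea is as follows. Two-point noise is spread evenly over the eigendirections. A direction with eigenvalue $a_i$ feeds this noise back with gain $|\eta a_i|^2$ times its decay time. A plain gradient step does not damp an imaginary eigenvalue, but the anchor with $\beta_l\approx|\eta a_i|$ does so in time $O(K/|\eta a_i|)$. The total gain is thus $O(K\eta\sum_i|a_i|)$, which is where the nuclear norm enters.

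Taking $A$ proportional to $J$ solves any nonsingular system $Gx=b$ with a number of queries nearly linear in $\|G\|_*/\sigma_{\min}(G)$, given bounds on these two quantities. For convex quadratics, Yue et al. [18] obtained related trace-dependent bounds from the isotropy of the noise. Pulling iterates toward slower copies is a known way to stabilize games [19]. Combining many relaxation times to damp all frequencies evenly is classical in viscoelasticity [20]. Averaged condition numbers also govern the arithmetic cost of the recursive solvers in [21].

**Design of the cutoff.** The right index $i$ in (3) depends on the unknown $\|J\|_*$. As in [1], we let a probe make the choice.

**Algorithm 2** (core estimator).

1. Compute $\rho=\|J\omega_0\|$ for a standard Gaussian $\omega_0$, and return $0$ if $\rho=0$. Set $\lambda_0=\rho/N^2$ and $M=\lceil4\log_2N\rceil$.
2. Independently for each $j$, draw and fix directions for Algorithm 1 with $A=I+J/\lambda_j$, $\kappa=2N$ and $\delta=N^{-5}$. Let $S_j$ be the resulting matrix, and put $\tilde P_j=I-S_j$.
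3. Draw $\ell=8(3+\lceil\log_2(M+1)\rceil)$ Gaussian probes. Let $\hat v_i$ be the average of $\|H_i\|^2$ over the probes, and let $\hat\imath$ minimize $\hat v_i$.
4. Draw a fresh $\omega$ and return the upper right block of $H_{\hat\imath}(\omega)$.

The matrices $\tilde P_j$ are never formed. By Proposition III.1(a), they and their transposes can be applied to vectors, which suffices to evaluate (3).

**Proposition III.2.** *For every $G$, Algorithm 2 makes $O(N\log^5N)$ queries, is unbiased, and satisfies $\mathbb E\|\hat G\|^2\le C\|G\|_*^2$.*

*Proof.* See Appendix B-B.

**Design for a general budget.** Fix an integer $h\ge1$, and put $s=\min\{h,m\}$ and $k=\lfloor h/n\rfloor$. SHGE is defined as follows.

- If $k=0$, choose $s$ rows and $h$ columns uniformly at random. Multiply this block by $d/(sh)$, run Algorithm 2 on it, and pad the output with zeros.
- If $3k\ge m$, read all of $G$.
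- Otherwise, query $G\Omega$ for a standard Gaussian $\Omega\in\mathbb R^{n\times(2k+1)}$. Let $Q$ be an orthonormal basis of its range, and query $Q^\top G$. Return $QQ^\top G$ plus the average of $k$ independent runs of Algorithm 2 on $G-QQ^\top G$.

The last case uses the range finder of [22] for deflation, in the manner of Hutch++ [23]. Define
$$\Psi_h(G)=\frac dh\bigg[\frac1s\Big(\sum_{k<i\le s}\sigma_i\Big)^2+\sum_{i>s}\sigma_i^2\bigg].\tag{4}$$

**Theorem III.3.** *For every $h\ge1$ and every $G$, SHGE makes at most $Ch\log^5(2h)$ queries and satisfies*
$$\mathbb E\hat G=G,\qquad \mathbb E\|\hat G-G\|^2\le C\,\Psi_h(G)\le C\,\frac dh\,\min\Big\{\|G\|^2,\ \frac{\|G\|_*^2}{\min\{h,m\}}\Big\}.$$

*Proof.* See Appendix B-C.

For $h=2rn$, the quantity $\Psi_h(G)$ equals the right side of (2). Hence $\tilde O(rn)$ queries match spectral importance sampling, up to a constant factor, on every matrix.

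## IV. Optimality of the Hybrid Estimator

We now show that (4) cannot be substantially improved, even by an estimator designed for a known singular value profile.

**Theorem IV.1.** *There is an absolute constant $C_0$ with the following property. Fix $G_0$, $q\ge1$ and $0<\tau\le1$. Put $h=\lceil C_0q\log(3d/\tau)\rceil$ and*
$$\mathcal N=\{G:\ \sigma_i(G)\le\sigma_i(G_0)+\tau\sigma_1(G_0)\ \text{for all }i\}.$$
*Every estimator with budget $q$ that is unbiased on $\mathcal N$ satisfies*
$$\sup_{G\in\mathcal N}\mathbb E\|\hat G-G\|^2\ \ge\ \frac{\Psi_h(G_0)}{2(1+\log m)^2}.$$

*Proof.* See Appendix C-A.

**The gain from adaptivity.** Let $V_q$ be the infimum of all $V$ for which some unbiased estimator with budget $q$ has variance at most $V\|G\|_*^2$ for every $G$. Define $V_q^{\rm na}$ and $V_q^{\rm lin}$ in the same way for non-adaptive and linear estimators.

**Theorem IV.2.** *For $1\le q\le cd/\log d$,*
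$$V_q^{\rm lin}=\frac dq-1,\qquad V_q^{\rm na}=\tilde\Theta\Big(\frac d{q\min\{\sqrt q,m\}}\Big),\qquad V_q=\tilde\Theta\Big(\frac d{q\min\{q,m\}}\Big).$$

*Proof.* See Appendix C-B.

**Table I.** Optimal tradeoffs for square gradients of unit nuclear norm, up to logarithmic factors.

| Estimators | Variance | Budget for constant variance |
|---|---|---|
| Linear (RGE, CGE, random low-rank perturbations) | $d/q$ | $d$ |
| Non-adaptive, with arbitrary decoding | $d/q^{3/2}$ | $d^{2/3}$ |
| Adaptive (attained by SHGE) | $d/q^2+\sqrt d/q$ | $d^{1/2}$ |

*Regime 1: $q\le m$.* No singular vector can be read, yet the variance falls as $1/q^2$. Averaging independent estimates gives only $1/q$.

*Regime 2: $q\ge m$.* The variance is of order $n/q$. This is what CGE achieves for a single unit vector of length $n$.

## V. ZO Spectral Hybrid Gradient Descent

At iteration $t$, draw a fresh sample $\xi_t$ and compute the SHGE estimate $\hat G_t$ of $\nabla F(X_t;\xi_t)$. Then set $X_{t+1}=\Pi_{\mathcal X}(X_t-\eta_t\hat G_t)$, where $\Pi_{\mathcal X}$ is the Euclidean projection. Each iteration uses $q=O(h\log^5(2h))$ queries. Define
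$$d_h=(1+m/h)(1+n/h).$$

**Theorem V.1.** *Suppose Assumptions 1 and 2 hold, and let $f^*$ be the optimal value. With suitable step sizes, a random iterate (part 1) or a weighted average of iterates (parts 2 and 3) gives a point $\bar X_T$ with the following guarantees.*

1. *If $\mathcal X=\mathbb R^{m\times n}$ and $f(X_0)-f^*\le\Delta$, then $\mathbb E\|\nabla f(\bar X_T)\|^2\le C\Gamma\sqrt{L\Delta d_h/T}$.*
2. *If $f$ is convex and $\mathcal X$ has diameter $R$, then $\mathbb Ef(\bar X_T)-f^*\le CR\Gamma\sqrt{d_h/T}$.*
3. *If $f$ is $\bar\sigma$-strongly convex, then $\mathbb Ef(\bar X_T)-f^*\le C\Gamma^2d_h/(\bar\sigma T)$.*

*Moreover, take any smoothing parameter $0<\mu\le\delta\Gamma/(Ld\sqrt{qT})$. There is an implementation with $q+1$ function values per iteration whose output is within total variation distance $\delta$ of $\bar X_T$.*

**Theorem V.2.** *Let $\mathcal X$ be the unit ball and $T\ge d^3$. Consider any method that processes $T$ samples in turn and evaluates each at no more than $q$ adaptively chosen points. There is an instance of (1), with linear losses and $\Gamma=1$, on which its output $\hat X\in\mathcal X$ satisfies*
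$$\mathbb Ef(\hat X)-f^*\ge\frac c{\log d}\sqrt{\frac{d_q}T}.$$

*Proof.* See Appendix D for both theorems.

For $m=1$ these rates have the factor $1+d/q$ of [1], [5], up to logarithms. For square matrices, $h=n$ gives dimension-free iteration complexity with $\tilde O(\sqrt d)$ function values in every iteration.

## VI. Conclusion

We determined the variance–query tradeoff for unbiased estimation of matrix gradients up to logarithmic factors, and showed that adaptivity changes its exponent. The constants and logarithmic powers are large and have not been optimized, so we make no claim about practical performance. SHGE also uses many rounds of adaptivity. The optimal exponent with two rounds, as in [1], remains open.

## Appendix A. Notation and Standard Facts

We write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and use four known facts.

**(F1)** Let $p\ge0$ be a nonzero polynomial of degree at most $D\in\{2,4\}$ in a standard Gaussian vector. Then $\Pr(p\le t\,\mathbb Ep)\le Ct^{1/D}$ and $\mathbb Ep^2\le C(\mathbb Ep)^2$ [24].

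**(F2)** Let $\phi$ be a 1-Lipschitz function, in Frobenius norm, of a Haar element of $SO(n)$. For $t\ge1$, we have $\Pr(|\phi-\mathbb E\phi|>C\sqrt{t/n})\le2e^{-t}$ [25, Ch. 5].

**(F3)** From $O(r(m'+n'))$ non-adaptive queries to an $m'\times n'$ matrix $B$, one can compute $\hat B$ with $\mathbb E\|B-\hat B\|^2\le4\sum_{i>r}\sigma_i(B)^2\le4\|B\|_*^2/r$ [26, Thm. 4.3].

**(F4)** By Gram–Schmidt, we may assume that an estimator with budget $q\le d$ makes exactly $q$ orthonormal queries. Suppose it is run on $G+\nu W$, with $G$ fixed and $W$ standard Gaussian. Given the earlier answers, the answer to $A_t$ then has law $N(\langle A_t,G\rangle,\nu^2)$.

## Appendix B. Spectral Hybrid Gradient Estimator

### A. Proof of Proposition III.1

We first analyze one eigendirection without noise.

**Lemma B.1.** *Let $\operatorname{Re}a\ge0$ and $\eta\le|a|\le2^{-9}/K$. Consider the complex recursion*
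$$x_{t+1}=x_t-ax_t-\frac1K\sum_l\beta_l(x_t-y_{l,t}),\qquad y_{l,t+1}=y_{l,t}+\beta_l(x_t-y_{l,t}),$$
*and put $E_t=|x_t|^2+\frac1K\sum_l|y_{l,t}|^2$. Then $\sum_t|x_t|^2\le1600KE_0/\eta$. If all $y_{l,0}$ vanish, then $\sum_t|x_t|^2\le400KE_0/|a|$.*

*Proof.* Let $|\cdot|_2$ denote the $\ell_2$ norm of a sequence over an arbitrary finite horizon. Choose $j$ such that $\beta:=\beta_j\in[|a|/16,|a|/8]$.

Put $D_t=\frac1K\sum_l\beta_l|x_t-y_{l,t}|^2$ and expand $E_{t+1}-E_t$. The terms linear in the increments equal $-2D_t-2(\operatorname{Re}a)|x_t|^2$. Since $\beta_l\le1/4$, the squared increment of $x$ is at most $2|a|^2|x_t|^2+D_t/2$. The squared increments of the anchors contribute at most $D_t/4$. Hence
$$E_{t+1}\le E_t-D_t+2|a|^2|x_t|^2.$$
Sum over $t$ and keep only the $j$th term of $D_t$. Since $2K|a|^2/\beta\le1/16$, this gives
$$|x-y_j|_2\le\sqrt{KE_0/\beta}+\tfrac14|x|_2.\tag{5}$$

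Define $(\mathcal H_lx)_t=\sum_{t'<t}\beta_l(1-\beta_l)^{t-1-t'}x_{t'}$. By Young's inequality, $\mathcal H_l$ is a contraction. We have $y_{l,t}=(\mathcal H_lx)_t+(1-\beta_l)^ty_{l,0}$, and the second sequence has norm at most $Y:=\max_l|y_{l,0}|/\sqrt{\beta_l}$.

The sequence $p_t=x_t+\frac1K\sum_ly_{l,t}$ therefore satisfies $|p|_2\le2|x|_2+Y$ and $|p_0|\le\sqrt{2E_0}$. The recursion gives $p_t-p_{t+1}=ax_t$. Summation by parts yields
$$a(\mathcal H_jx)_t=\beta\big[(\mathcal H_jp)_t-p_t+(1-\beta)^tp_0\big].$$
Since $\beta\le|a|/8$, it follows that
$$|y_j|_2\le Y+\tfrac18\big(2|p|_2+\sqrt{2E_0/\beta}\big)\le\tfrac12|x|_2+\tfrac54Y+\tfrac14\sqrt{KE_0/\beta}.\tag{6}$$
Adding (5) and (6) gives
$$|x|_2\le5\sqrt{KE_0/\beta}+5Y\le20\sqrt{KE_0/|a|}+5Y.$$
Finally, $Y^2\le KE_0/\beta_K\le16KE_0/\eta$, and $Y=0$ if the anchors start at zero. ∎

*Part (a).* Put $c_t=u_t^\top(Az_t-b)$, and let $U$ have columns $u_t$. The recursion is linear and time-invariant in the inputs $c_tu_t$. Hence $z_t=-\eta\sum_{t'<t}\gamma_{t-t'}c_{t'}u_{t'}$, for scalars $\gamma_1,\gamma_2,\dots$ that depend only on $K$.

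Let $\mathcal L_{tt'}=\gamma_{t-t'}u_t^\top Au_{t'}$ for $t>t'$, and $\mathcal L_{tt'}=0$ otherwise. Then $(I+\eta\mathcal L)c=-U^\top b$. The anchor terms cancel in the increments of $z_t+\frac1K\sum_ly_{l,t}$, so the output is $-\frac\eta2Uc$. Thus
$$S=\tfrac\eta2\,U(I+\eta\mathcal L)^{-1}U^\top.$$
After reversing the order of the indices, $\mathcal L^\top$ is the corresponding matrix for $A^\top$ and the reversed directions. This proves (a).

*Part (b).* We allow an arbitrary initial state. Put
$$r_t=Az_t-b,\qquad r_{l,t}=Ay_{l,t}-b,\qquad \mathcal E_t=\|r_t\|^2+\frac1K\sum_l\|r_{l,t}\|^2.$$
The vectors $e_t=(u_tu_t^\top-I)r_t$ are martingale differences. Their conditional covariance is $\|r_t\|^2I+r_tr_t^\top\preceq2\|r_t\|^2I$.

Let $w_i$ be an orthonormal complex eigenbasis of $A$. In coordinate $i$, the residuals follow the recursion of Lemma B.1 with $a=\eta a_i$, except that $-\eta a_iw_i^*e_t$ is added to $x_{t+1}$. The solution is the noiseless one plus the responses to these impulses, and the responses are orthogonal in $L^2$.

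Over any finite horizon, $\mathcal S=\sum_t\mathbb E\|r_t\|^2$ is finite. The two bounds of the lemma give
$$\mathcal S\le\frac{1600K\mathcal E_0}\eta+\sum_i|\eta a_i|^2\,\frac{400K}{|\eta a_i|}\,2\mathcal S\le\frac{1600K\mathcal E_0}\eta+\frac{\mathcal S}2,$$
because $800K\eta\kappa<1/2$. Since each $\mathcal H_l$ is a contraction, the anchors contribute at most $2\mathcal S+2\mathcal E_0/\beta_K$ to $\sum_t\mathbb E\mathcal E_t$. Hence
$$\sum_{t\ge0}\mathbb E\mathcal E_t\le\theta\mathcal E_0,\qquad\theta:=10^4K/\eta=O(\kappa\log^2\kappa).$$

Put $W_t=\sum_{t'\ge t}\mathbb E\mathcal E_{t'}$. The Markov property gives $W_t\le\theta\,\mathbb E\mathcal E_t=\theta(W_t-W_{t+1})$. Therefore $\mathbb E\mathcal E_T\le W_T\le\theta e^{-T/\theta}\mathcal E_0$.

In Algorithm 1 we have $\mathcal E_0=2\|b\|^2$. By $|a_i|\ge1$ and convexity,
$$\|Sb-A^{-1}b\|^2\le\|ASb-b\|^2\le\mathcal E_T/2.$$
It suffices to take $T=\lceil\theta\log(\theta/\delta^2)\rceil$. ∎

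### B. Proof of Proposition III.2

Evaluating all the $H_i$ at one $\omega$ takes $N$ queries and at most $4M$ runs of Algorithm 1. Each run costs $O(N\log^3N)$ queries, and there are $\ell+1$ evaluations. This proves the query bound.

Assume $J\ne0$, so that $\rho>0$ almost surely. Put $\Lambda=\|J\|_*=2\|G\|_*$. Let $v_i=\mathbb E_\omega\|H_i(\omega)\|^2$, which depends only on steps 1 and 2.

*Step 1: one candidate is good.* By (F1) and Markov's inequality, $\|J\|/N\le\rho\le N\|J\|$ with probability at least $1-C/N$. Fix such a $\rho$. Then $\lambda_0\le\Lambda/N$ and $\sqrt N\Lambda\le\lambda_M\le2N^3\Lambda$. Choose $i$ with $\Lambda/N\le\lambda_i\le2\Lambda/N$.

Let $H^\circ$ denote (3) with the exact filters $P_j$. Direct computation gives
$$\lambda_jP_jP_{j+1}=\lambda_{j+1}P_{j+1}-\lambda_jP_j,\qquad J-\lambda_MP_M=JP_M.$$
Hence
$$H^\circ=(JP_M+\lambda_iP_i)\,\omega\omega^\top+\sum_{j=i}^{M-1}\lambda_jP_j\,\omega\omega^\top P_{j+1}.$$

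Since $J$ is skew-symmetric, each singular value $\sigma$ of $J$ gives the singular value $\sigma/\sqrt{\sigma^2+\lambda_j^2}$ of $P_j$. Thus $\|P_{j+1}\|\le\|P_j\|\le\sqrt N$ and $\|JP_M\|\le\Lambda^2/\lambda_M\le\Lambda/\sqrt N$. Also,
$$\sum_j\lambda_j\|P_j\|^2\le\sum_\sigma\sum_j\min\{\lambda_j,\sigma^2/\lambda_j\}\le4\Lambda.$$
For fixed matrices $B$ and $B'$, Gaussian fourth moments give $\|B\omega\omega^\top B'\|_{L^2}\le\sqrt3\|B\|\|B'\|$. Therefore
$$\|H^\circ\|_{L^2}\le\sqrt3\,(\Lambda+2\Lambda+4\Lambda).$$

For $j\ge i$, the matrix $I+J/\lambda_j$ satisfies the hypotheses of Proposition III.1(b) with $\kappa=2N$, and $P_j=I-(I+J/\lambda_j)^{-1}$. The errors $\epsilon_j=\|\tilde P_j-P_j\|$ are therefore independent and satisfy $\mathbb E\epsilon_j^2\le N\delta^2=N^{-9}$. Each $P_j$ has operator norm at most one, so
$$\|H_i-H^\circ\|\le2\|\omega\|^2\sum_{j=i}^{M-1}\lambda_j(\epsilon_j+\epsilon_{j+1}+\epsilon_j\epsilon_{j+1}).$$
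The $L^2$ norm of the right side is at most $CN\lambda_MN^{-9/2}\le C\Lambda$. Hence $\mathbb E[v_i\mid\rho]\le C\Lambda^2$.

For the remaining values of $\rho$, which have probability at most $C/N$, we use $v_M\le3N\Lambda^2$. Altogether,
$$\mathbb E\min_iv_i\le C\Lambda^2.$$

*Step 2: the probes find a good candidate.* Condition on steps 1 and 2 of the algorithm. If $\hat v_i\le tv_i$, then at least half of the probes have $\|H_i\|^2\le2tv_i$. By (F1) with $D=4$, this has probability at most $(C_1t)^{\ell/8}$, where $C_1$ is an absolute constant.

Put $Z=\max_iv_i/\hat v_i$. For $u\ge2C_1$,
$$\Pr(Z\ge u)\le(M+1)(C_1/u)^{\ell/8}\le(C_1/u)^3.$$
Hence $\mathbb EZ^2\le C$. For every $i$ we have $v_{\hat\imath}\le Z\hat v_{\hat\imath}\le Z\hat v_i$, and (F1) gives $\mathbb E\hat v_i^2\le Cv_i^2$. By Cauchy–Schwarz, $\mathbb Ev_{\hat\imath}\le C\min_iv_i$.

Removing the conditioning gives $\mathbb E\|H_{\hat\imath}(\omega)\|^2\le C\Lambda^2$. The output is thus integrable, and its conditional mean given steps 1–3 is $G$. ∎

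### C. Proof of Theorem III.3

The query bound and unbiasedness follow from the construction and Proposition III.2. It remains to bound the variance, which is zero when $3k\ge m$.

Let $\mathcal R$ keep a uniformly random $m'\times n'$ block and multiply it by $d/(m'n')$. Then $\mathbb E\|\mathcal RB\|^2=\frac d{m'n'}\|B\|^2$, and $\mathcal R$ does not increase rank. Applying Minkowski's inequality to the terms of the SVD gives
$$\mathbb E\|\mathcal RB\|_*^2\le\frac d{m'n'}\|B\|_*^2.\tag{7}$$

Suppose $k=0$. Apply (7) to the first $s$ singular terms of $G$. For the sum $B$ of the other terms, use $\|\mathcal RB\|_*^2\le s\|\mathcal RB\|^2$. This gives $\mathbb E\|\mathcal RG\|_*^2\le2\Psi_h(G)$, and Proposition III.2 completes this case.

Suppose $1\le k<m/3$. Let $V_1$ hold the first $k$ right singular vectors. Put $\Omega_1=V_1^\top\Omega$ and $G_2=\sum_{i>k}\sigma_iu_iv_i^\top$. The matrix
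$$G\Omega\Omega_1^\dagger V_1^\top=G-G_2+G_2\Omega\Omega_1^\dagger V_1^\top$$
is annihilated by $I-QQ^\top$. Therefore
$$\|G-QQ^\top G\|_*\le\|G_2-G_2\Omega\Omega_1^\dagger V_1^\top\|_*\le\sum_{i>k}\sigma_i\big(1+\|v_i^\top\Omega\Omega_1^\dagger\|\big).$$
For $i>k$, the row $v_i^\top\Omega$ is independent of $\Omega_1$. The formula for the inverse Wishart mean gives $\mathbb E\|v_i^\top\Omega\Omega_1^\dagger\|^2=\mathbb E\operatorname{tr}(\Omega_1\Omega_1^\top)^{-1}=1$. Hence
$$\mathbb E\|G-QQ^\top G\|_*^2\le4\Big(\sum_{i>k}\sigma_i\Big)^2.$$
Averaging $k\ge h/(2n)$ conditionally independent runs gives variance at most $C\Psi_h(G)$.

Finally, the bracket in (4) is at most $\|G\|^2$ by Cauchy–Schwarz. It is also at most $\|G\|_*^2/s$, because $\sigma_i\le\frac1s\sum_{j\le s}\sigma_j$ for $i>s$. ∎

## Appendix C. Optimality

### A. Proof of Theorem IV.1

Fix $1\le r\le m$. Let $U$ and $V$ consist of the first $r$ columns of independent Haar elements of $SO(m)$ and $SO(n)$, and put $Y=UV^\top$. Let $W$ be an independent standard Gaussian matrix, and put $\nu=\tau/\sqrt{2d}$. Let $Z$ be $\nu W$ conditioned on $\|\nu W\|\le\tau$. This event has probability at least $1/2$.

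**Lemma C.1.** *Let $D$, with $\|D\|\le1$, be computed from $q$ adaptive queries to $Y+Z$. With $t=3q\log(3d/\tau)$,*
$$\mathbb E\langle D,Y\rangle^2\le C_2\,t\min\{m,r+t\}/d,$$
*where $C_2\ge1$ is an absolute constant.*

*Proof.* Since $\langle D,Y\rangle^2\le r$, we may assume $q\le d$.

First let $D$ be fixed. The function $U\mapsto\|D^\top U\|$ is 1-Lipschitz, is at most one, and has mean at most $\sqrt{r/m}$. Given $U$,the function $\langle D,Y\rangle=\langle D^\top U,V\rangle$ has mean zero and is $\|D^\top U\|$-Lipschitz in $V$. Two applications of (F2) give
$$\Pr\big(\langle D,Y\rangle^2>Ct\min\{m,r+t\}/d\big)\le4e^{-t}.\tag{8}$$

Now fix the internal randomness of the procedure, so that $D=D(y)$ is a function of the answers $y\in\mathbb R^q$. By (F4), on input $Y+\nu W$ the conditional density of $y$ given $Y$ is at most $(2\nu)^{-q}$. On input $Y+Z$ it is therefore at most $2(2\nu)^{-q}$, and it vanishes outside $[-2\sqrt d,2\sqrt d]^q$.

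Integrate (8) over this cube. The exceptional event for $D(y)$ has probability at most $8(3d/\tau)^qe^{-t}\le1/d$. It contributes at most $r/d$ to the expectation, which is within the stated bound. ∎

Let $\mathcal V<\infty$ be the supremum in the theorem, write $\sigma_r=\sigma_r(G_0)$, and take $h=\lceil3C_2t\rceil$. Fix $r$ with $k<r\le m$ and $\sigma_r>0$. By Weyl's inequality, $G=\sigma_r(Y+Z)$ lies in $\mathcal N$.

Put $D=\hat G/\|\hat G\|$, with $D=0$ if $\hat G=0$. Unbiasedness and $\mathbb EZ=0$ give
$$\sigma_rr=\mathbb E\langle\hat G,Y\rangle\le\|\hat G\|_{L^2}\,\big(\mathbb E\langle D,Y\rangle^2\big)^{1/2}.$$
By the lemma, $\mathbb E\|\hat G\|^2\ge3\sigma_r^2\Phi$, where
$$\Phi=\frac{r^2d}{h\min\{m,r+h\}}\ge r\cdot\frac{rn}h\ge r.$$
Also, $\mathbb E\|G\|^2\le\sigma_r^2(r+1)\le2\sigma_r^2\Phi$. Therefore
$$\mathcal V\ge\sigma_r^2\Phi\ge\frac d{2h}\,\frac{r^2\sigma_r^2}{\max\{r,s\}}.$$

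Put $B=2h\mathcal V/d$. We have shown that $\sigma_r\le\sqrt{Bs}/r$ for $k<r\le s$, and that $\sigma_r^2\le B/r$ for $r>s$. Summing, the bracket in (4) is at most $B(1+\log m)^2$. ∎

### B. Proof of Theorem IV.2

*1) Linear estimators.* Here $\hat G=\mathcal MG$ for a random linear operator $\mathcal M$ of rank at most $q$ with $\mathbb E\mathcal M=I$. Hence $d^2=(\mathbb E\operatorname{tr}\mathcal M)^2\le q\,\mathbb E\|\mathcal M\|^2$. Averaging over the $d$ matrix units $G$, each of nuclear norm one, gives $\mathbb E\|\mathcal MG\|^2\ge d/q$. Thus $V_q^{\rm lin}\ge d/q-1$, and CGE attains this value.

*2) Adaptive estimators.* The upper bound follows from Theorem III.3. If $q$ is too small to allow $h=1$, use CGE.

For the lower bound, apply Theorem IV.1 with $\tau=1/d$. The restriction on $q$ ensures $h\le d/3$, so $2k+1\le s$. Let $G_0$ have $2k+1$ singular values equal to one and the rest equal to zero. Then $\Psi_h(G_0)=d(k+1)^2/(hs)$, and $\|G\|_*\le2k+2$ on $\mathcal N$. Hence
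$$V_q\ge\frac d{8hs(1+\log m)^2}.$$

*3) Non-adaptive upper bound.* Fix $h\ge1$, and put $r_j=2^{j-1}$ and $w_j=\lceil h/r_j\rceil$. Let $p\ge1$ be the first index with $r_p\ge\min\{m,\sqrt h\}$.

Let $B_0$ be the whole index set. For $1\le j\le p$, draw a uniformly random sub-block $B_j\subseteq B_{j-1}$ of size $\min\{m,w_j\}\times\min\{n,w_j\}$. Let $\mathcal R_j$ keep $B_j$ and multiply it by $|B_{j-1}|/|B_j|$. Put $G_0=G$ and $G_j=\mathcal R_jG_{j-1}$.

Set $F_0=0$. For $1\le j<p$, let $F_j$ approximate the block $G_j$ by (F3) with parameter $r_j$. Set $F_p=G_p$, which can be read because $|B_p|\le4h$. These $O(hp)$ queries are all non-adaptive. Return
$$\hat G=\sum_{j=1}^p(F_j-\mathcal R_jF_{j-1})=G+\sum_{j=1}^p(\mathcal R_j-I)(G_{j-1}-F_{j-1}).$$

The last sum consists of martingale differences, so $\hat G$ is unbiased. Its $j$th term vanishes if $w_j\ge n$. Otherwise, by (F3) and (7), its second moment is at most
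$$\frac{8d\,\|G\|_*^2}{r_j|B_j|}\le\frac{16d\,\|G\|_*^2}{h\min\{m,\sqrt h\}}.$$
Since $p=O(\log2h)$, the bound follows. For bounded $q$ we again use CGE.

*4) Non-adaptive lower bound.* Put $r=\lceil4\sqrt q\rceil$ and $p=\lceil\log_4(2m)\rceil$. Draw
$$G=\sum_{j=1}^p\Big(\frac{U_jB_j}{\sqrt r}+\frac{B_j'V_j^\top}{\sqrt r}+\frac{U_jB_j''V_j^\top}r\Big)+\frac W{\sqrt m},$$
where $U_j\in\mathbb R^{m\times r}$, $V_j\in\mathbb R^{n\times r}$, and all the matrices on the right are independent and standard Gaussian. Each summand has rank at most $2r$ and entries of variance three. Hence
$$\mathbb E\|G\|^2\le4pd,\qquad\mathbb E\|G\|_*^2\le Cp^2d\min\{\sqrt q,m\}.\tag{9}$$

Given all the $U_j$ and $V_j$, the matrix $G$ is a centered Gaussian with covariance $\mathcal C\succeq I/m$. Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ be the query map, with $\mathcal A\mathcal A^*=I$. It is independent of the matrices above. Put $\Sigma=\mathcal A\mathcal C\mathcal A^*$.

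Condition on the factors $U_j,V_j$, the estimator's randomness, and the answers $y=\mathcal AG$. The conditional mean of $\mathcal C^{-1}G$ is then $\mathcal A^*\Sigma^{-1}y$. By unbiasedness,
$$d=\mathbb E\langle G,\mathcal C^{-1}G\rangle=\mathbb E\langle\hat G,\mathcal C^{-1}G\rangle=\mathbb E\langle\hat G,\mathcal A^*\Sigma^{-1}y\rangle\le\|\hat G\|_{L^2}\sqrt{\mathbb E\operatorname{tr}\Sigma^{-1}}.\tag{10}$$

We claim that $\mathbb E\operatorname{tr}\Sigma^{-1}\le5q$. Fix $\mathcal A$ and a unit vector $x\in\mathbb R^q$. The quantity $x^\top\Sigma^{-1}x$ is the least squared norm of a tuple $((B_j,B_j',B_j'')_j,W)$ for which $\mathcal AG=x$. We construct such a tuple.

Put $E_j=U_jU_j^\top/r-I$ and $E_j'=V_jV_j^\top/r-I$. Define
$$\Delta_0=\mathcal A^*x,\qquad\Delta_j=\mathcal A^*\mathcal A(E_j\Delta_{j-1}E_j'),$$
and choose
$$B_j=\frac{U_j^\top\Delta_{j-1}}{\sqrt r},\qquad B_j'=\frac{\Delta_{j-1}V_j}{\sqrt r},\qquad B_j''=-\frac{U_j^\top\Delta_{j-1}V_j}r,\qquad W=\sqrt m\,\Delta_p.$$
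The $j$th summand of $G$ becomes $\Delta_{j-1}-E_j\Delta_{j-1}E_j'$. Its image under $\mathcal A$ is $\mathcal A(\Delta_{j-1}-\Delta_j)$, so $\mathcal AG$ telescopes to $x$.

For a fixed matrix $B$ we have $\mathbb E\langle B,E_j\rangle^2\le2\|B\|^2/r$, and likewise for $E_j'$. Apply this first to $E_j$ and then to each entry of $AE_j'\Delta^\top$. For fixed $A$ and $\Delta$, we obtain
$$\mathbb E\langle A,E_j\Delta E_j'\rangle^2\le\frac2r\,\mathbb E\|AE_j'\Delta^\top\|^2\le\frac4{r^2}\|A\|^2\|\Delta\|^2.$$
The matrix $\Delta_{j-1}$ is independent of $(U_j,V_j)$. Summing over the $q$ query directions therefore gives $\mathbb E\|\Delta_j\|^2\le(4q/r^2)^j\le4^{-j}$. The expected squared norm of the tuple is at most $3\sum_{j\ge0}4^{-j}+m4^{-p}\le5$. This proves the claim.

By (10), $\mathbb E\|\hat G\|^2\ge d^2/(5q)$. Together with (9), this gives
$$V_q^{\rm na}\ge\frac{c\,(d/q-20p)}{p^2\min\{\sqrt q,m\}},$$
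which is the required bound when $q\le cd/\log d$. ∎

## Appendix D. Convergence

### A. Proof of Theorem V.1

To allow for finite differences, run SHGE on $\nabla F(X_t;\xi_t)+\nu W_t$, where $\nu=\Gamma/d$ and $W_t$ is a fresh standard Gaussian matrix. This matrix has mean $\nabla f(X_t)$ and expected squared nuclear norm at most $4\Gamma^2$. Conditionally on the past, Theorem III.3 gives
$$\mathbb E\hat G_t=\nabla f(X_t),\qquad\mathbb E\|\hat G_t\|^2\le B^2:=C\Gamma^2d_h.$$

With a constant step $\eta$, summing the descent inequality gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|^2\le\frac\Delta{\eta T}+\frac{L\eta B^2}2.$$
In the convex case, expanding the squared distance to a minimizer gives
$$\frac1T\sum_{t<T}\big(\mathbb Ef(X_t)-f^*\big)\le\frac{R^2}{2\eta T}+\frac{\eta B^2}2.$$
Optimizing $\eta$ proves parts 1 and 2. For part 3, number the iterations from one. Steps $2/(\bar\sigma(t+1))$ and averaging weights proportional to $t$ give error at most $2B^2/(\bar\sigma(T+1))$ for any unbiased estimates with second moment at most $B^2$ [27].

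For the implementation, orthonormalize the queries within each iteration. Answer a unit direction $A$ by
$$\frac{F(X_t+\mu A;\xi_t)-F(X_t;\xi_t)}\mu$$
plus independent $N(0,\nu^2)$ noise. By (F4) and Assumption 1, each answer has the same conditional Gaussian law as in the process above, except for a shift of at most $L\mu/2$.

The relative entropy between the two runs is thus at most $qTL^2\mu^2/(8\nu^2)\le\delta^2/8$. Pinsker's inequality completes the proof. ∎

### B. Proof of Theorem V.2

We use Assouad's method, as in [5]. Take $Y$ and $Z$ from Lemma C.1 with $r=1$ and $\tau=1/d$, and call their joint law $\mathbb P_0$. Then $\|Y\|=1$, and $Y$ has mean zero and covariance $I/d$. The loss $F(X)=\frac12\langle Y+Z,X\rangle$ satisfies Assumption 2 with $\Gamma=1$, and each of its values is one linear query. With $t$ as in the lemma, put
$$\beta=\min\big\{1,\ C_2t\min\{m,1+t\}/d\big\}\ge\frac1d,\qquad\alpha^2=\frac d{16\beta T}.$$

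For $\Theta\in\{\pm\alpha\}^{m\times n}$, the condition $T\ge d^3$ gives $\|\Theta\|\le1/2$. Let $\mathbb P_\Theta$ have density $1+\langle\Theta,Y\rangle$ with respect to $\mathbb P_0$. Under $\mathbb P_\Theta$, the objective is $f(X)=\langle\Theta,X\rangle/(2d)$.

Fix the method's randomness and its history before a given sample. The answers on that sample have density $1+\langle\Theta,\bar Y\rangle$ relative to their law under $\mathbb P_0$, where $\bar Y=\mathbb E_0[Y\mid\text{answers}]$. Lemma C.1 with $D=\bar Y/\|\bar Y\|$ and Jensen's inequality give $\mathbb E_0\|\bar Y\|^2\le\beta$.

Flip the sign of entry $e$ of $\Theta$. The chi-squared divergence between the two laws of these answers is at most $8\alpha^2\mathbb E_0\bar Y_e^2$, and so is their relative entropy. By the chain rule, the relative entropy between complete runs, averaged over $e$, is at most $8\alpha^2\beta T/d=1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$.

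For uniformly random $\Theta$, the expected fraction of entries with $\hat X_e\Theta_e\ge0$ is therefore at least $1/4$. On the unit ball,
$$f(\hat X)-f^*\ge\frac{\|\Theta\|}{4d}\Big\|\hat X+\frac\Theta{\|\Theta\|}\Big\|^2,$$
and each such entry contributes at least $1/d$ to the squared norm. Hence some $\Theta$ has expected error at least
$$\frac{\|\Theta\|}{16d}=\frac1{64\sqrt{\beta T}}.$$
Since $t=O(q\log d)$, we have $1/\beta\ge c\,d_q/\log^2d$. ∎
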